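\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{question}{Question}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Plurality Points on Spheres and in Spaces with Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a finite multiset of voters in a metric space $(X,d)$. A point $p\in X$ is a $\beta$-plurality point if there is no $q\in X$ such that more than half of the voters $v$ have $d(q,v)<\beta\cdot d(p,v)$. Let $\beta^*_X$ be the supremum of the values $\beta$ for which such a point always exists. Filtser and Filtser [DCG 2025] showed that a one-dimensional hole is costly: the circle, and every continuous graph with a cycle, has $\beta^*_X\le\frac12$. We study holes of arbitrary dimension.

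Our main result is that the unit sphere $\Sp^d$ with the chordal metric, which is the setting of cosine similarity, has $\beta^*_{\Sp^d}=\sqrt{3/7}\approx0.6547$ for every finite $d\ge1$. In contrast to the known tight examples, three voters are not the worst case once $d\ge2$. In fact, for every fixed $\beta\in(\sqrt{3/7},0.659]$, the smallest electorate on $\Sp^d$ without a $\beta$-plurality point has $2^{\Theta(d)}$ voters. We also prove that a complete geodesic space has $\beta^*_X=\frac12$ if it is not simply connected, and $\beta^*_X\le0.996$ if it has a nontrivial homotopy group in any dimension.
\end{abstract}

\section{Introduction}
In spatial voting, voters and policies are points of a metric space, and each voter ranks the policies by distance. Outside of a few special spaces, it may happen that every policy loses to another one by majority vote. One can then ask how large an advantage an incumbent policy needs in order to survive all challenges.

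Aronov, de Berg, Gudmundsson, and Horton \cite{ABGH21} measured this advantage multiplicatively. We use the version of their definition given by Filtser and Filtser \cite{FF25}. Let $V$ be a multiset of $n$ voters in a metric space $(X,d)$, and let $\beta\in(0,1]$. A challenger $q\in X$ \emph{wins} the voter $v$ from $p\in X$ if $d(q,v)<\beta\cdot d(p,v)$. The point $p$ is a \emph{$\beta$-plurality point} if no challenger wins more than $\frac n2$ voters from it. Set
\[
\beta_X(V)=\sup\{\beta\mid V\text{ has a $\beta$-plurality point in }X\}~,\qquad \beta^*_X=\inf_V\beta_X(V)~.
\]

Aronov et al.\ proved that the Euclidean plane has $\beta^*=\frac{\sqrt3}2$. Filtser and Filtser gave the lower bounds $0.557$ for Euclidean space of any dimension and $\sqrt2-1$ for all metric spaces. Cookson, Deltl, and Oh \cite{CDO26b} recently raised the latter to $\frac12$. This is optimal, since by \cite{FF25} the circle with the arc-length metric has $\beta^*=\frac12$, and every continuous graph containing a cycle has $\beta^*\le\frac12$.

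These examples raise two questions. The first is what happens when the circle is replaced by a sphere, or the cycle by a hole of higher dimension. The sphere is a natural policy space in its own right. It arises when voters care only about the direction of a change \cite{Mat79}, and when opinions are represented by unit vectors and compared by cosine similarity. The Euclidean bounds do not apply to it, because the point they provide need not be a unit vector.

The second question concerns the size of the electorate. All the upper bounds above use three voters. Filtser and Filtser suggest, in support of their conjecture, that larger electorates can only be easier, because with three voters the incumbent has to keep two thirds of the vote. Does this principle hold in every space?

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Space} & \textbf{Lower Bound} & \textbf{Upper Bound} & \textbf{Ref}\\ \hline\hline
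Euclidean plane & $\sqrt3/2$ & $\sqrt3/2$ & \cite{ABGH21}\\ \hline
Continuous graph with a cycle & $1/2$ & $1/2$ & \cite{CDO26b,FF25}\\ \hline
Complete geodesic, $\pi_1\ne0$ & $1/2$ & $1/2$ & \cite{CDO26b}, Theorem~\ref{thm:loop}\\ \hline
Complete geodesic, some $\pi_k\ne0$ & $1/2$ & $0.996$ & \cite{CDO26b}, Theorem~\ref{thm:hole}\\ \hline
Chordal $\Sp^d$, $d\ge1$ & $\sqrt{3/7}\approx0.6547$ & $\sqrt{3/7}$ & Theorem~\ref{thm:sphere}\\ \hline
Chordal $\Sp^d$, $d\ge2$, three voters & $1/\sqrt2\approx0.7071$ & $1/\sqrt2$ & Theorem~\ref{thm:few}\\ \hline
\end{tabular}
\caption{Old and new bounds on the worst-case value of $\beta_X(V)$.}\label{tbl}
\end{table}

\paragraph{Our contribution.}
Let $\Sp^d$ be the unit sphere of $\R^{d+1}$ with the chordal metric $\|x-y\|_2$. We prove that $\beta^*_{\Sp^d}=\sqrt{3/7}$ for every finite $d\ge1$. Equivalently, for the cosine distance $1-\ip{x,y}$ the optimal factor is $\frac37$. To our knowledge, the best previous lower bound for this space was the general bound $\frac12$. The main ingredient is an inequality satisfied by any family of caps that each contain a majority (Lemma~\ref{lem:key}).

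The sphere also gives a negative answer to the second question. For $d\ge2$, three voters always have a $\frac1{\sqrt2}$-plurality point, and exponentially many voters in $d$ are necessary and sufficient to come close to $\sqrt{3/7}$. Our hard electorate places just under half of the voters at one point, so that this bloc forms a majority together with any single other voter.

Electorates of the same form detect holes in general. We show that a complete geodesic space with a nontrivial homotopy group $\pi_k$ has $\beta^*\le0.996$. The constant is not optimized; what matters is that it does not tend to $1$ as $k$ grows. For $k=1$ we obtain the exact value $\frac12$. This extends the theorem of \cite{FF25} from finite graphs to, for example, tori, real projective spaces, and polygons with holes, all with shortest-path distances. See Table~\ref{tbl}.

\paragraph{Related work.}
Kellerhals and Peters \cite{KP26} identified $\beta$-plurality with the single-center case of proportionally fair clustering \cite{CFLM19} under the Droop quota. For clustering with several centers, where the voters' locations need not be admissible centers, Cookson et al.\ \cite{CDO26a} showed that a factor of $2$ is not always attainable. A classical theorem of Chichilnisky and Heal \cite{CH83} ties the existence of continuous, anonymous and unanimous aggregation rules to contractibility. Theorem~\ref{thm:hole} is similar in spirit, but it assumes no continuity in the choice of the winner.

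Several of our tools have known ancestors. Our electorates are the apex games of cooperative game theory. Claim~\ref{clm:caps} is a spherical form of the Apollonius ball criterion of \cite{FF25}, and, as there, a smallest majority ball has a special role. The support reduction in Lemma~\ref{lem:key} follows Motzkin and Straus \cite{MS65}. Contracting a loop by repeated division is standard in geometric group theory (see \cite{Pap96}). The successive corrections behind Theorem~\ref{thm:hole} resemble those used for hyperconvex spaces \cite{AP56,MP16} and for continuous selections \cite{Mic56}.

\section{General Geodesic Spaces}\label{sec:geo}
Throughout this section $X$ is a complete geodesic space, and $B(z,r)$ is the closed ball of radius $r$ around $z$.

\begin{theorem}\label{thm:loop}
If a complete geodesic space $X$ is not simply connected, then $\beta^*_X=\frac12$.
\end{theorem}

Suppose that $p$ is a $\frac1\lambda$-plurality point, and that the voters located at $u$ and $v$ together form a strict majority. Then
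\begin{equation}\label{eq:ellipse}
d(u,p)+d(p,v)\le\lambda\cdot d(u,v)~.
\end{equation}
Otherwise $p\notin\{u,v\}$, and the point dividing a geodesic from $u$ to $v$ in the ratio $d(u,p):d(p,v)$ wins all these voters.

We will fill spheres by repeated subdivision, using the following lemma, proved in Appendix~\ref{app:fill}. For a fixed $k\ge0$, a \emph{cell} is a homeomorphic copy of the closed $(k+1)$-dimensional ball.

\begin{lemma}\label{lem:fill}
Let $0<\kappa<1\le C$, and let $\mathcal F$ be a family of triples $(f,z,T)$, where $f:\partial D\to B(z,T)$ is a continuous map on the boundary of a cell $D$. Suppose that for each such triple, $D$ can be cut into finitely many cells $D_i$ with disjoint interiors, and $f$ can be extended continuously to $\bigcup_i\partial D_i$, so that $(f|_{\partial D_i},z_i,\kappa T)\in\mathcal F$ for some $z_i\in B(z,CT)$. Then for every $(f,z,T)\in\mathcal F$, the map $f$ extends to a continuous map $D\to B(z,\frac{CT}{1-\kappa})$.
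\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Every finite multiset in a metric space has a $\frac12$-plurality point \cite[Theorem 1.1, with one center]{CDO26b}. It remains to show that if $\beta^*_X>\frac1\lambda$ for some $\lambda<2$, then $X$ is simply connected.

Consider a loop of length at most $T$, and place three voters that divide it into arcs of equal length. Join them by geodesics to a $\frac1\lambda$-plurality point. By \eqref{eq:ellipse}, this cuts the loop into three loops of length at most $\kappa T$, where $\kappa=\frac{1+\lambda}3<1$. Apply Lemma~\ref{lem:fill} with $C=1$ to the triples in which $f$ is a loop through $z$ of length at most $T$, taking the voters as the points $z_i$. It follows that every such loop bounds a disk in $B(z,\frac T{1-\kappa})$.

Now let $f$ be an arbitrary continuous loop. Tile the interior of the unit disk by inscribed triangles, starting from an equilateral one and repeatedly bisecting the arcs. Map each chord to a geodesic between the images of its endpoints, and fill each triangle as above. As $f$ is uniformly continuous, the diameters of these fillings tend to zero. Hence together with $f$ they form a continuous map on the closed disk.
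\end{proof}

\begin{theorem}\label{thm:hole}
If a complete geodesic space $X$ has $\pi_k(X)\ne0$ for some $k\ge1$, then $\beta^*_X\le0.996$.
\end{theorem}

Filling a complex one dimension at a time loses a constant factor in each dimension, which would lead to a bound that depends on $k$. We avoid this by recovering the loss before moving to the next dimension.

\begin{definition}
The space $X$ has property $E_k(\eta)$ if the following holds. Let $Y$ be a finite simplicial complex of dimension at most $k$, let $A$ be a subcomplex containing all its vertices, and let $f:A\to X$ be continuous. Let $t>0$, and let $Z\subseteq X$ be a finite set such that for every simplex $\sigma$ of $Y$, the set $Z_\sigma=\{z\in Z\mid f(\sigma\cap A)\subseteq B(z,t)\}$ is nonempty. Then $f$ has a continuous extension $g:Y\to X$ with $g(\sigma)\subseteq B(z,(1+\eta)t)$ for all $\sigma$ and all $z\in Z_\sigma$.
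\end{definition}

\begin{lemma}\label{lem:induction}
Suppose that $\beta^*_X>0.996$. Then for every $k\ge0$:
\begin{enumerate}
\item $E_k(0.25)$ implies $E_k(0.03)$.
\item $E_k(0.03)$ implies $E_{k+1}(0.25)$.
\end{enumerate}
\end{lemma}

The proof of Lemma~\ref{lem:induction} is given in Appendix~\ref{app:induction}.

\begin{proof}[Proof of Theorem~\ref{thm:hole}]
Suppose that $\beta^*_X>0.996$. Property $E_0(0.03)$ is trivial, so $E_k(0.03)$ holds for all $k$. Take $Y$ to be a simplex, $A$ its boundary, $Z$ a single point, and $t$ large. We conclude that every continuous map from a sphere to $X$ extends to the ball, so all homotopy groups of $X$ vanish.
\end{proof}

\section{The Sphere}
In this section the voters, the incumbent, and the challengers all lie on $\Sp^d\subseteq\R^{d+1}$, and $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{thm:sphere}
For every finite $d\ge1$, the sphere with the chordal metric has $\beta^*_{\Sp^d}=\sqrt{3/7}$.
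\end{theorem}

For $o\in\R^{d+1}$ with $\|o\|>1$, let $C(o)=\{v\in\Sp^d\mid\ip{o,v}>1\}$. This is an open cap, and $\sqrt{\|o\|^2-1}$ is the tangent of its angular radius. We call it a \emph{majority cap} if it contains more than $\frac n2$ voters. Being a $\beta$-plurality point amounts to one linear constraint for each majority cap.

\begin{claim}\label{clm:caps}
Let $\beta\in(0,1)$ and $K=\frac12(\beta^{-2}-1)$. A point $p\in\Sp^d$ is a $\beta$-plurality point if and only if every majority cap $C(o)$ satisfies
\begin{equation}\label{eq:cap}
\ip{p,o}\ge1-K(\|o\|^2-1)~.
\end{equation}
In this case \eqref{eq:cap} also holds whenever more than $\frac n2$ voters have $\ip{o,v}\ge1$.
\end{claim}
\begin{proof}
For unit vectors $q$ and $v$, the inequality $\|q-v\|<\beta\|p-v\|$ is equivalent to $\ip{o,v}>1$, where $o$ is defined by $q=\beta^2p+(1-\beta^2)o$. Let $G(o)=\ip{p,o}-1+K(\|o\|^2-1)$. Expanding gives
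\[
\|\beta^2p+(1-\beta^2)o\|^2-1=2\beta^2(1-\beta^2)\,G(o)~.
\]
Thus $p$ fails to be a $\beta$-plurality point exactly when some majority cap has $G(o)=0$. The function $G$ is convex, negative at the origin, and tends to infinity. Hence slightly shortening such an $o$ gives a majority cap with $G<0$. Conversely, if $G(o)<0$ and a strict majority has $\ip{o,v}\ge1$, then $G(to)=0$ for some $t>1$, and $C(to)$ is a majority cap.
\end{proof}

Note that $\beta=\sqrt{3/7}$ corresponds to $K=\frac23$. We begin with the construction.

\begin{lemma}\label{lem:example}
For every $\varepsilon\in(0,1)$ there is a multiset $V$ of at most $2(1+\sqrt{2/\varepsilon})^d$ voters on $\Sp^d$ with $\beta_{\Sp^d}(V)^2\le\frac3{7-4\varepsilon}$.
\end{lemma}
\begin{proof}
Let $U$ be a maximal $\sqrt{2\varepsilon}$-separated subset of $\Sp^{d-1}$. Every unit vector of $\R^d$ has inner product at least $1-\varepsilon$ with some $u\in U$, and comparing volumes gives $|U|\le(1+\sqrt{2/\varepsilon})^d$. Place $|U|-1$ voters at the north pole $(0,1)$, and one voter at $v_u=(\frac{\sqrt3}2u,-\frac12)$ for each $u\in U$. Any $|U|$ voters form a strict majority.

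The vector $o_*=(0,-2)$ has inner product $1$ with every $v_u$. The vector $o_u=(\sqrt3u,1)$ has inner product $1$ with $v_u$ and with the north pole. All these vectors have norm $2$. By Claim~\ref{clm:caps}, a $\beta$-plurality point $p$ has inner product at least $1-3K$ with each of them.

Write $p=(w\sin\theta,\cos\theta)$ with $w\in\Sp^{d-1}$ and $\theta\in[0,\pi]$.
\begin{itemize}
\item If $\theta\le\frac\pi3$, then $\ip{p,o_*}\le-1$.
\item If $\theta\ge\frac\pi3$, choose $u\in U$ with $\ip{u,w}\le-1+\varepsilon$. Then $\ip{p,o_u}\le2\cos(\theta+\frac\pi3)+2\varepsilon\le-1+2\varepsilon$.
\end{itemize}
In both cases $3K\ge2-2\varepsilon$, that is, $\beta^{-2}=1+2K\ge\frac{7-4\varepsilon}3$.
\end{proof}

For the matching bound we use the classical inversive product of caps. Equip $\R^{d+1}\times\R$ with the symmetric bilinear form $[(x,s),(x',s')]=\ip{x,x'}-ss'$. Fix a finite nonempty family of majority caps $C_i=C(o_i)$, and set
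\[
r_i=\sqrt{\|o_i\|^2-1}~,\qquad u_i=\frac{(o_i,1)}{r_i}~,
\]
so that $[u_i,u_i]=1$. If some of the caps have a common point $v$, then every nonnegative combination $w=(x,s)$ of their vectors has $\|x\|\ge\ip{x,v}\ge s\ge0$. Therefore
\begin{equation}\label{eq:common}
[w,w]\ge0\quad\text{for every nonnegative combination $w$ of caps with a common point.}
\end{equation}
Any two majority caps share a voter. Taking $w=u_i+u_j$, we get
\begin{equation}\label{eq:pair}
[u_i,u_j]\ge-1\quad\text{for all }i,j~.
\end{equation}
The next lemma goes beyond pairwise intersection.

\begin{lemma}\label{lem:key}
Let $C_0$ be any cap of the family. Every convex combination $\bar u$ of the vectors $u_i$ satisfies
\[
[\bar u,\bar u]+2[\bar u,u_0]\ge-2~.
\]
\end{lemma}

We first deduce the theorem from the lemma. For a probability vector $\alpha$, write $\bar o=\sum_i\alpha_io_i$ and $\bar r=\sum_i\alpha_ir_i$. Then $\bar u=(\bar o,1)/\bar r$ is the convex combination of the $u_i$ with weights $\alpha_ir_i/\bar r$. For $K\ge0$ we have
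\begin{equation}\label{eq:norm}
[\bar u,\bar u]\ge-K\quad\Longrightarrow\quad\|\bar o\|^2\ge1-K\bar r^2\ge1-K\sum\nolimits_i\alpha_ir_i^2~.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Lemma~\ref{lem:example} gives $\beta^*_{\Sp^d}\le\sqrt{3/7}$. For the other direction, by Claim~\ref{clm:caps} and compactness of the sphere, it suffices to show that for every finite family of majority caps, the polyhedron
\[
P=\left\{p\in\R^{d+1}\;\middle|\;\ip{p,o_i}\ge1-\tfrac23r_i^2\text{ for all }i\right\}
\]
contains a unit vector. As $P$ is convex, it is enough to find in it one point of norm at most $1$ and one of norm at least $1$.

\smallskip\noindent\textbf{A point of norm at most $1$.}
Average Lemma~\ref{lem:key} over the choice of $C_0$, using the weights of $\bar u$. This gives $[\bar u,\bar u]\ge-\frac23$ for every convex combination. By \eqref{eq:norm}, every $\alpha$ satisfies $\|\bar o\|\ge\min\{1,\|\bar o\|^2\}\ge1-\frac23\sum_i\alpha_ir_i^2$. The minimax theorem now yields
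\[
\max_{\|p\|\le1}\min_i\left(\ip{p,o_i}-1+\tfrac23r_i^2\right)=\min_\alpha\left(\|\bar o\|-1+\tfrac23\sum\nolimits_i\alpha_ir_i^2\right)\ge0~.
\]

\noindent\textbf{A point of norm at least $1$.}
Let $C_0$ be a smallest cap of the family, and let $c=o_0/\|o_0\|$ be its center. We show that $M=\sup_{p\in P}\ip{p,c}$ is at least $1$. We know that $P\ne\emptyset$, and we may assume that $M$ is finite. By linear programming duality there are $\gamma_i\ge0$ with $\sum_i\gamma_io_i=-c$ and $M=\sum_i\gamma_i(\frac23r_i^2-1)$. Set $t=1/\sum_i\gamma_i$, $\alpha=t\gamma$, and $b=\sqrt{1+\bar r^2}>1$. Then $\bar o=-tc$, and
\begin{equation}\label{eq:M}
tM\ge\tfrac23\bar r^2-1=\tfrac13(2b^2-5)~.
\end{equation}
Since $r_0\le\bar r$, and $(t\sqrt{1+r^2}+1)/r$ is decreasing in $r$, we have
\[
[\bar u,\bar u]=\frac{t^2-1}{b^2-1}~,\qquad[\bar u,u_0]=-\frac{t\sqrt{1+r_0^2}+1}{r_0\,\bar r}\le-\frac{tb+1}{b^2-1}~.
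\]
By \eqref{eq:pair} we have $[\bar u,u_0]\ge-1$, and hence $b-t\ge\frac2b$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:bt}
2b^2-5\ge t(2b-t)~,\qquad\text{or equivalently,}\qquad(b-t)^2\ge5-b^2~.
\end{equation}
Together, \eqref{eq:M} and \eqref{eq:bt} imply $M\ge\frac13(2b-t)$. There are two cases.
\begin{itemize}
\item If $b\ge2$, then $2b-t\ge b+\frac2b\ge3$.
\item If $1<b<2$, then $5-b^2-(3-b)^2=2(b-1)(2-b)\ge0$. As $b-t>0$, \eqref{eq:bt} gives $b-t\ge3-b$, so again $2b-t\ge3$.
\end{itemize}
Thus $M\ge1$. A finite supremum over a polyhedron is attained, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Set $s_i=\min\{1+[u_i,u_0],\,2\}\in[0,2]$ and $D_i=4s_i-s_i^2\ge0$. For a probability vector $y$, write $\bar u=\sum_iy_iu_i$ and
\[
\Phi(y)=[\bar u,\bar u]+\sum\nolimits_i\left(2y_is_i-y_i^2D_i\right)~.
\]
As $\Phi(y)\le[\bar u,\bar u]+2+2[\bar u,u_0]$, it suffices to prove that $\Phi\ge0$. Let $y$ be a minimizer of $\Phi$ whose support $I$ is as small as possible.

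\smallskip\noindent\textbf{Step 1: $C_0\cap C_i\cap C_j=\emptyset$ for all distinct $i,j\in I$.}
Suppose that these three caps have a common point. We claim that
\begin{equation}\label{eq:concave}
2-2[u_i,u_j]\le D_i+D_j~.
\end{equation}
If $s_i+s_j\ge2$, then
\[
D_i+D_j=8-(2-s_i)^2-(2-s_j)^2\ge8-(4-s_i-s_j)^2\ge4~,
\]
and \eqref{eq:concave} follows from \eqref{eq:pair}. Otherwise, $\tau=2-s_i-s_j$ is positive and $[u_i+u_j,u_0]=-\tau$. Applying \eqref{eq:common} to $u_i+u_j+\tau u_0$ gives $2+2[u_i,u_j]\ge\tau^2$. Hence
\[
2-2[u_i,u_j]\le4-\tau^2=4(s_i+s_j)-(s_i+s_j)^2\le D_i+D_j~.
\]
Inequality \eqref{eq:concave} says that $\Phi$ is concave along the segment on which weight is moved between $i$ and $j$. One endpoint of this segment is then a minimizer with smaller support, a contradiction.

\smallskip\noindent\textbf{Step 2: the caps $C_i$, $i\in I$, have a common voter.}
Let $m=|I|$, and assume $m\ge2$. Give each voter $m-2$ points for lying in $C_0$, and one point for each $i\in I$ such that it lies in $C_i$. Every cap contains a strict majority, so the average score exceeds $\frac12(2m-2)=m-1$. By Step~1, a voter in $C_0$ scores at most $m-1$. Thus some voter outside $C_0$ scores $m$, and this voter lies in all the caps $C_i$, $i\in I$.

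\smallskip\noindent\textbf{Step 3: $\Phi(y)\ge0$.}
Every index with $y_i\le\frac12$ has $2y_is_i-y_i^2D_i\ge0$. If all indices are of this kind, we are done by Step~2 and \eqref{eq:common}. Otherwise there is exactly one $j$ with $y_j>\frac12$. The vector $w=\bar u-(2y_j-1)u_j$ is a nonnegative combination of caps from $I$, so $[w,w]\ge0$. By \eqref{eq:pair}, $[w,u_j]\ge(1-y_j)-\sum_{i\ne j}y_i=0$. Therefore $[\bar u,\bar u]\ge(2y_j-1)^2$, and
\[
\Phi(y)\ge(2y_j-1)^2+2y_js_j-y_j^2(4s_j-s_j^2)=(2y_j-1-y_js_j)^2\ge0~.\qedhere
\]
\end{proof}

Next we show that the exponential size of the electorate in Lemma~\ref{lem:example} is unavoidable. Note that $\frac37<0.659^2<0.435$.

\begin{theorem}\label{thm:few}
On the sphere with the chordal metric:
\begin{enumerate}
\item For $d\ge2$, the minimum of $\beta_{\Sp^d}(V)$ over multisets of three voters is $\frac1{\sqrt2}$.
\item For $d\ge1$, every multiset $V$ of $n$ voters has $\beta_{\Sp^d}(V)^2\ge0.435\big/\big(1+\sqrt{2\ln(2n)/d}\,\big)$.
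\end{enumerate}
In particular, for fixed $\beta\in(\sqrt{3/7},0.659]$, the smallest multiset on $\Sp^d$ without a $\beta$-plurality point has size $2^{\Theta(d)}$.
\end{theorem}

We will use the following claim, proved in Appendix~\ref{app:average}.

\begin{claim}\label{clm:average}
Every convex combination $\bar u$ of the vectors $u_i$ has $[\bar u,\bar u]\ge-\frac{15}{32}$. If $n=3$, then $[\bar u,\bar u]\ge-\frac13$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $K=\frac13$ for the first item and $K=\frac{15}{32}$ for the second, and let $\mu=\sqrt{K/(1+K)}$. Then $1-\mu=\frac12$ and $1-\mu>0.435$, respectively. We first find a point $p_0$ with $\|p_0\|\le1$ such that
\begin{equation}\label{eq:inner}
\|\mu o+(1-\mu)p_0\|\ge1\quad\text{for every majority cap }C(o)~.
\end{equation}
By compactness, it suffices to treat a finite family. Let $\psi(x)=\frac12\|x\|^2$ for $\|x\|\le1$, and $\psi(x)=\|x\|-\frac12$ otherwise. The gradient of $\psi$ is the nearest-point map onto the unit ball. Let $\alpha$ be a probability vector minimizing $\mu^2\sum_i\alpha_i\|o_i\|^2+2\mu(1-\mu)\psi(\bar o)$, and let $p_0=\nabla\psi(\bar o)$. At a minimizer, each partial derivative is at least the $\alpha$-average of the partial derivatives. Hence for every $j$,
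\[
\|\mu o_j+(1-\mu)p_0\|^2\ge\mu^2\Big(1+\sum\nolimits_i\alpha_ir_i^2\Big)+2\mu(1-\mu)\ip{\bar o,p_0}+(1-\mu)^2\|p_0\|^2~.
\]
If $\|\bar o\|\ge1$, the right side is at least $\mu^2+2\mu(1-\mu)+(1-\mu)^2=1$. Otherwise $p_0=\bar o$, and by Claim~\ref{clm:average} and \eqref{eq:norm} it is at least $1+(\mu^2-(1-\mu^2)K)\sum_i\alpha_ir_i^2=1$. This proves \eqref{eq:inner}.

Let $q\in\Sp^d$, and write $q=\mu o+(1-\mu)p_0$. The voters with $1-\ip{q,v}<(1-\mu)(1-\ip{p_0,v})$ are those with $\ip{o,v}>1$. There are at most $\frac n2$ of them, as otherwise slightly shortening $o$ would contradict \eqref{eq:inner}. Consequently, a unit vector $p$ is a $\sqrt{(1-\mu)/(1+\varepsilon)}$-plurality point whenever
\begin{equation}\label{eq:lift}
1-\ip{p,v}\le(1+\varepsilon)(1-\ip{p_0,v})\quad\text{for all }v\in V~.
\end{equation}

\noindent\textbf{Three voters.}
As $d\ge2$, there is a nonzero vector orthogonal to two of the voters and having nonnegative inner product with the third. Moving $p_0$ along it until it reaches the sphere gives \eqref{eq:lift} with $\varepsilon=0$. Thus $\beta_{\Sp^d}(V)\ge\frac1{\sqrt2}$.

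For tightness, space three voters equally on a great circle. Given $p\in\Sp^d$, write $p=w+z$, with $w$ in the plane of the circle and $z$ orthogonal to it. Some voter $v$ has $\ip{w,v}\ge\frac12\|w\|$. The vector $o=-2v-z$ has inner product $1$ with both other voters, and
\[
\ip{p,o}-1+\tfrac12(\|o\|^2-1)\le-\|w\|+\tfrac12\|w\|^2\le0~.
\]
So \eqref{eq:cap} fails for every $\beta>\frac1{\sqrt2}$.

\smallskip\noindent\textbf{Any number of voters.}
Let $\varepsilon=\sqrt{2\ln(2n)/d}$, and let $z$ be a uniformly random unit vector in a $d$-dimensional subspace orthogonal to $p_0$. For any fixed $x$ we have $\Pr[\ip{z,x}>\varepsilon\|x\|]\le e^{-d\varepsilon^2/2}$ \cite[Lemma 2.2]{Bal97}. By the union bound, some $z$ satisfies $\ip{z,p_0-v}\le\varepsilon\|p_0-v\|$ for all $v\in V$. Let $h=\sqrt{1-\|p_0\|^2}$ and $p=p_0+hz\in\Sp^d$. Then
\[
\ip{p_0-p,v}=h\ip{z,p_0-v}\le\tfrac\varepsilon2\left(h^2+\|p_0-v\|^2\right)=\varepsilon(1-\ip{p_0,v})~,
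\]
which is \eqref{eq:lift}. This proves the second item. The last assertion follows from it and Lemma~\ref{lem:example}.
\end{proof}

\section{Conclusion}
We determined $\beta^*$ for the chordal sphere in every finite dimension, and for every complete geodesic space that is not simply connected. Two gaps remain.

The first concerns $\Sp^d$, $d\ge2$, with the angular metric. For three voters equally spaced on a great circle, any point $p$ has $\ip{p,u+v}\le0$ for some two of them, so its distances to these two sum to at least $\pi$. By \eqref{eq:ellipse} and \cite{CDO26b}, the value of $\beta^*$ lies in $[\frac12,\frac23]$, and we do not know it exactly. The second is the best constant in Theorem~\ref{thm:hole}.

\begin{question}
Does every complete geodesic space with a nontrivial homotopy group satisfy $\beta^*_X\le\frac23$?
\end{question}

{\small
\begin{thebibliography}{ABGH21}
\bibitem[ABGH21]{ABGH21} B.~Aronov, M.~de Berg, J.~Gudmundsson, and M.~Horton. On $\beta$-plurality points in spatial voting games. \emph{ACM Trans. Algorithms}, 17(3):24:1--24:21, 2021.
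\bibitem[AP56]{AP56} N.~Aronszajn and P.~Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. \emph{Pacific J. Math.}, 6, 1956.
\bibitem[Bal97]{Bal97} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem[CDO26a]{CDO26a} B.~Cookson, E.~Deltl, and Y.~Oh. Improved lower bounds for proportionally fair clustering. arXiv:2606.07285, 2026.
\bibitem[CDO26b]{CDO26b} B.~Cookson, E.~Deltl, and Y.~Oh. Optimally selecting representative agents from a metric space. arXiv:2608.29097, 2026.
\bibitem[CFLM19]{CFLM19} X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{ICML}, pages 1032--1041, 2019.
\bibitem[CH83]{CH83} G.~Chichilnisky and G.~Heal. Necessary and sufficient conditions for a resolution of the social choice paradox. \emph{J. Econom. Theory}, 31, 1983.
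\bibitem[FF25]{FF25} A.~Filtser and O.~Filtser. Plurality in spatial voting games with constant $\beta$. \emph{Discrete Comput. Geom.}, 73(4):930--945, 2025. arXiv:2005.04799.
\bibitem[KP26]{KP26} L.~Kellerhals and J.~Peters. Proportional clustering, the $\beta$-plurality problem, and metric distortion. \emph{Oper. Res. Lett.}, 67:107460, 2026.
\bibitem[Mat79]{Mat79} S.~A. Matthews. A simple direction model of electoral competition. \emph{Public Choice}, 34, 1979.
\bibitem[Mic56]{Mic56} E.~Michael. Continuous selections II. \emph{Ann. of Math.}, 64, 1956.
\bibitem[MP16]{MP16} B.~Miesch and M.~Pav\'on. Ball intersection properties in metric spaces. Preprint, 2016.
\bibitem[MS65]{MS65} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 1965.
\bibitem[Pap96]{Pap96} P.~Papasoglu. On the asymptotic cone of groups satisfying a quadratic isoperimetric inequality. \emph{J. Differential Geom.}, 44, 1996.
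\end{thebibliography}
}

\appendix
\section{Proof of Lemma~\ref{lem:fill}}\label{app:fill}
Apply the subdivision recursively. Each cell of generation $j$ comes with a center in $X$, which is within $\kappa^jT$ of the image of its boundary and within $C\kappa^jT$ of the centers of its children. For $y\in D$, choose a nested sequence of cells containing $y$, one from each generation. Their centers form a Cauchy sequence. Let $F(y)$ be its limit.

If $y$ lies on the boundary of some cell, then it lies on the boundary of every cell of the same or a later generation that contains it. In this case $F(y)$ is the value already assigned to $y$. Otherwise the nested sequence is unique. Thus $F$ is well defined and extends $f$.

The map $F$ sends each cell of generation $j$ into the ball of radius $C\kappa^jT/(1-\kappa)$ around its center. The finitely many cells of generation $j$ that contain $y$ form a neighborhood of $y$, so $F$ is continuous.\qed

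\section{Proof of Lemma~\ref{lem:induction}}\label{app:induction}
Let $\lambda=1/0.996$, so that every finite multiset in $X$ has a $\frac1\lambda$-plurality point. This assumption is used only in the following claim.

\begin{claim}\label{clm:apex}
For every $a\in X$ and every finite nonempty multiset $S$ in $X$, there is a point $p$ such that
\begin{enumerate}
\item[(i)] $d(a,p)+d(p,v)\le\lambda d(a,v)$ for all $v\in S$, and
\item[(ii)] for every $c\in X$, some $v\in S$ has $d(p,v)\le\lambda d(c,v)$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $p$ be a $\frac1\lambda$-plurality point for $S$ together with $|S|-1$ copies of $a$. These copies and any one $v\in S$ form a strict majority, so (i) follows from \eqref{eq:ellipse}. The multiset $S$ is a strict majority as well, which gives (ii).
\end{proof}

The first part of the next claim moves a point toward an intersection of balls. The second replaces a large ball, near a small set, by a small ball.

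\begin{claim}\label{clm:moves}
\begin{enumerate}
\item[(a)] Let $B(z_i,r_i)$ be finitely many balls with a common point, let $e>0$, and suppose that $d(x,z_i)\le r_i+e$ for all $i$. Then there is $y\in B(x,\frac{\lambda e}3)$ with $d(y,z_i)\le\lambda(r_i+\frac23e)$ for all $i$.
\item[(b)] Let $S\subseteq B(x,s)\cap B(z,M)$ be finite and nonempty, and let $(2+\lambda)s\le t\le\lambda M$. Then there is $z'\in B(z,\lambda M-t)$ with $S\subseteq B(z',t)$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Let $S$ consist of those $z_i$ with $d(x,z_i)\ge\lambda r_i+\frac{\lambda e}3$. If there are none, take $y=x$. Otherwise apply Claim~\ref{clm:apex} with $a=x$. By (ii), used with a common point of the balls, some $z_i\in S$ has $d(p,z_i)\le\lambda r_i$. Hence $d(x,p)\ge\frac{\lambda e}3$. Let $y$ be at distance $\frac{\lambda e}3$ from $x$ on a geodesic to $p$. For $z_i\in S$, (i) gives $d(y,z_i)\le\lambda(r_i+e)-\frac{\lambda e}3$. For the other indices, $d(y,z_i)\le\lambda r_i+\frac{2\lambda e}3$ by the triangle inequality.

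(b) Apply Claim~\ref{clm:apex} with $a=z$. By (ii), $p$ is within $\lambda s$ of a point of $S$, so $S\subseteq B(p,t)$. If $d(z,p)\le\lambda M-t$, take $z'=p$. Otherwise take $z'$ at distance $\lambda M-t$ from $z$ on a geodesic to $p$. Then (i) gives $S\subseteq B(z',t)$.
\end{proof}

Property $E_k$ allows us to perform the move in (a) on a whole continuous map.

\begin{claim}\label{clm:step}
Assume $E_k(\eta)$, and let $0<e\le R$. Let $Y$ be a finite simplicial complex of dimension at most $k$, let $A$ be a possibly empty subcomplex, and let $g:Y\to X$ be continuous. Suppose that each simplex $\sigma$ has a finite family $\mathcal B_\sigma$ of balls with radii in $[e,R]$ and with a common point, where $\mathcal B_\tau\supseteq\mathcal B_\sigma$ for every face $\tau$ of $\sigma$. Suppose also that
\[
g(\sigma)\subseteq B(z,r+e)\quad\text{and}\quad g(\sigma\cap A)\subseteq B(z,r)\qquad\text{for all }B(z,r)\in\mathcal B_\sigma~.
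\]
Then there is a continuous $g':Y\to X$ that agrees with $g$ on $A$, is everywhere within $1.02(1+\eta)e$ of $g$, and satisfies $g'(\sigma)\subseteq B(z,r+e')$ for all $B(z,r)\in\mathcal B_\sigma$, where
\[
e'=0.0081R+(0.673+1.01\eta)e~.
\]
\end{claim}
\begin{proof}
Set $\delta=e/2000$, $s=\frac{\lambda e}3+\delta$, and $t=1.01e$. Then $(2+\lambda)s\le t-\delta$. Take a subdivision $Y'$ of $Y$ in which the image under $g$ of every simplex has diameter at most $\delta$. Let $A'$ be the union of $A$ and the vertices of $Y'$. Define $f':A'\to X$ as follows. On $A$ it equals $g$. At a vertex $w\notin A$, it is the point given by Claim~\ref{clm:moves}(a) for $g(w)$ and $\mathcal B_\tau$, where $\tau$ is the smallest simplex of $Y$ containing $w$.

Consider a simplex $\sigma'$ of $Y'$, let $S$ be the set of values of $f'$ at its vertices, and fix $x_{\sigma'}\in g(\sigma')$. Then $f'(\sigma'\cap A')\subseteq B(x_{\sigma'},s)$, and every point of $f'(\sigma'\cap A')$ is within $\delta$ of $S$. For each simplex $\sigma\supseteq\sigma'$ of $Y$ and each $B(z,r)\in\mathcal B_\sigma$, we have $S\subseteq B(z,M)$ with $M=\lambda(r+\frac23e)>t$. Claim~\ref{clm:moves}(b), with radius $t-\delta$, gives a point $z'$ such that
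\[
d(z,z')\le\lambda M-t+\delta\qquad\text{and}\qquad f'(\sigma'\cap A')\subseteq B(z',t)~.
\]
Let $Z'$ be the finite set of all these points $z'$ and $x_{\sigma'}$. Extend $f'$ to $g'$ using $E_k(\eta)$ with $Z'$ and $t$. For $y\in\sigma'$, the center $x_{\sigma'}$ gives $d(g(y),g'(y))\le\delta+(1+\eta)t\le1.02(1+\eta)e$. The center $z'$ gives
\[
d(z,g'(y))\le\lambda^2\left(r+\tfrac23e\right)+\delta+\eta t\le r+e'~,
\]
because $\lambda^2<1.0081$ and $\frac23\lambda^2+0.0005<0.673$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:induction}, item 1]
Assume $E_k(\eta)$ with $0<\eta\le1$. Given $Y,A,f,t,Z$, let $g$ be the extension it provides. Apply Claim~\ref{clm:step} with $\mathcal B_\sigma=\{B(z,t)\mid z\in Z_\sigma\}$, $R=t$, and $e=\eta t$. The image of any vertex of $\sigma$ is a common point of $\mathcal B_\sigma$. We obtain $E_k(\varphi(\eta))$, where
\[
\varphi(\eta)=0.0081+0.673\eta+1.01\eta^2~.
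\]
This function is convex, with $\varphi(0.03)<0.0292$ and $\varphi(0.25)<0.24$. Hence $\varphi(\eta)\le\eta-0.0008$ on $[0.03,0.25]$, and finitely many repetitions lead from $E_k(0.25)$ to $E_k(0.03)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:induction}, item 2]
Assume $E_k(0.03)$. Let $\Delta$ be a $(k+1)$-simplex, let $T>0$, let $Z\subseteq X$ be finite and nonempty, and let $f:\partial\Delta\to\bigcap_{z\in Z}B(z,T)$ be continuous. We show that $f$ extends to a map $\Delta\to\bigcap_{z\in Z}B(z,1.21T)$. This suffices. Indeed, to verify $E_{k+1}(0.25)$, first extend over the $k$-skeleton using $E_k(0.03)$. Then fill each $(k+1)$-simplex $\sigma$ outside $A$ using $Z_\sigma$ and $T=1.03t$, and note that $1.03\cdot1.21<1.25$.

Fix $c\in f(\partial\Delta)$ and set $e=0.06T$. We shrink $f$ toward $c$ in small steps. Suppose that $f_j$ maps $\partial\Delta$ into $B(z,T+e)$ for all $z\in Z$, and into $B(c,\rho+e)$, where $e\le\rho\le2T$. This holds for $f_0=f$ with $\rho=2T$. Apply Claim~\ref{clm:step} with $A=\emptyset$ and $R=2T$, assigning to every simplex the balls $B(z,T)$, $z\in Z$, and $B(c,\rho)$. All of them contain $c$. Here $e'<0.0584T<e-0.001T$. So the resulting map $f_{j+1}$ satisfies the same conditions with $\rho$ replaced by $\max\{e,\rho-0.001T\}$, and it is everywhere within $1.1e$ of $f_j$. After finitely many steps we reach a map $f_J$ into $B(c,2e)$.

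Subdivide $\partial\Delta$ so that every $f_j$ maps every simplex to a set of diameter at most $e/2$. View $\Delta$ as $\partial\Delta\times[0,J]$ with a cone attached along $\partial\Delta\times\{J\}$. Triangulate the prisms between consecutive integer levels without adding vertices. Define a partial map by $f_j$ on level $j$, and by $c$ at the tip of the cone. For each $(k+1)$-simplex $\sigma$, its values on $\sigma$ lie within $2e$ of a point $x_\sigma$, which is either $c$ or a value of some $f_j$. In particular, $d(z,x_\sigma)\le1.06T$ for all $z\in Z$. By $E_k(0.03)$, with the centers $x_\sigma$ and radius $2e$, the partial map extends to the $k$-skeleton so that each $\partial\sigma$ is mapped into $B(x_\sigma,0.1236T)$.

Taking $|Z|=1$, we see that the family of all triples with $T>0$ satisfies the hypothesis of Lemma~\ref{lem:fill}, with $C=1.06$ and $\kappa=0.1236$. For general $Z$, use that lemma to fill each $\sigma$ within $\frac{C\kappa T}{1-\kappa}$ of $x_\sigma$. The resulting extension stays within $\frac{CT}{1-\kappa}<1.21T$ of every $z\in Z$.
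\end{proof}

\section{Proof of Claim~\ref{clm:average}}\label{app:average}
Let $\bar u=\sum_iy_iu_i$ minimize $[\bar u,\bar u]$ over probability vectors $y$. First-order optimality gives $[u_i,\bar u]=[\bar u,\bar u]$ whenever $y_i>0$.

If $n=3$, every cap contains at least two voters, so some voter lies in caps of total weight at least $\frac23$. Thus $\bar u=\frac23a+\frac13b$, where $a$ and $b$ are convex combinations of caps in the support of $y$, and the caps of $a$ have a common voter. By \eqref{eq:common} and \eqref{eq:pair}, $[\bar u,\bar u]=[a,\bar u]=\frac23[a,a]+\frac13[a,b]\ge-\frac13$.

For general $n$, the same argument gives $\bar u=\frac12(a+b)$ with $[a,a]\ge0$. From $[a,\bar u]=[b,\bar u]$ we get $[a,a]=[b,b]$. Set $x=1-[a,a]\le1$ and $s=1+[a,b]\ge0$. Then $2[\bar u,\bar u]=s-x$, so we may assume that $x>0$.

Independently draw caps $u,u'$ according to the weights of $a$, and caps $w,w'$ according to the weights of $b$. Let $\Sigma=4+[u+u',w+w']$. This is a sum of four terms of the form $1+[u,w]$, each nonnegative by \eqref{eq:pair}, and $\mathbb E\,\Sigma=4s$. Each of the four caps contains a strict majority, so some voter lies in three of them. If these are $u,u',w$, then \eqref{eq:common} applied to $u+u'+2w$ gives
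\[
1-[u,u']\le2\left(2+[u+u',w]\right)\le2\Sigma~.
\]
The other cases are symmetric. So one of $1-[u,u']$ and $1-[w,w']$ is at most $2\Sigma$, and both are at most $2$. The product of their positive parts is therefore at most $4\Sigma$. These two quantities are independent and each has mean $x$, so taking expectations gives $x^2\le16s$. We conclude that $2[\bar u,\bar u]\ge\frac{x^2}{16}-x\ge-\frac{15}{16}$.\qed

\end{document}
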